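# An All-or-Nothing Law for Thompson Sampling with Path-Only Feedback

Claude

*Autonomous unpublished manuscript*

An interdictor who sees only the evader's routes may never learn under Thompson sampling, as Borrero, Sauré, and Vidal-Romero showed on a three-path network. On many other networks the same policy does well in experiments. We give an exact criterion that separates the two behaviors. It covers every interdiction instance with finitely many cost scenarios, and more generally every finite stochastic partial-monitoring game. We assume exact posterior sampling, fixed tie-breaking, and a prior density within constant factors of a Dirichlet density with parameters at least one. Among the actions the policy can select, call two adjacent if their optimality regions share a facet. If the feedback of every adjacent pair determines that pair's payoff difference, the Bayesian regret is $O(\log^2T)$, and the regret is $O(\log T\,(\log\log T)^2)$ under almost every scenario distribution. If a single pair fails this test, the Bayesian regret is $T^{1-o(1)}$, and for each $\varepsilon>0$ the regret eventually exceeds $T^{1-\varepsilon}$ on an open set of distributions. No intermediate Bayesian rate occurs. Constants depend on the instance and the prior.

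*Key words:* network interdiction, Thompson sampling, partial monitoring, Bayesian regret

## 1. Introduction

**Motivation and Objective.** A patrol that closes roads against a smuggler may find out which way the smuggler went without learning what the trip cost. Borrero et al. (2026) model this situation as stochastic shortest-path interdiction with *path-only feedback*. They identify an obstacle called *dominated information*: two cost distributions may be distinguishable only by actions that are optimal under neither.

Their evidence on Thompson sampling points in two directions. On a three-path network the policy never plays an informative action, and its regret is linear. On many random networks it stays close to a benchmark that observes the costs, and it beats forced exploration over the horizons tested. An interdictor needs to know beforehand which case applies. Dominated information does not settle the matter: Section 4.2 gives two networks that both exhibit it, and Thompson sampling succeeds on one and fails on the other.

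**Model and Research Question.** In each period a cost scenario is drawn from an unknown distribution on a known finite set. The leader blocks arcs, the evader takes a shortest remaining path, and the leader records that path. We ask on which instances Thompson sampling learns, how fast it learns on them, and how much it loses on the others.

**Main Contributions.** We answer these questions for exact sampling under the priors of Assumption 1, which include the uniform prior. Table 1 summarizes the results. The optimality regions of the actions divide the simplex of distributions into cells. We call the common facet of two cells a *wall*. A wall is *confounded* if the feedback of its two actions does not determine their payoff difference.

**Table 1** Regret of exact Thompson sampling on a fixed instance, under Assumption 1.

| Instance | Bayesian regret | Regret under a fixed distribution | Result |
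|---|---|---|---|
| No confounded wall | $O(\log^2T)$ | $O(\log T(\log\log T)^2)$ almost everywhere | Theorem 1 |
| Some confounded wall | $T^{1-o(1)}$ | Eventually at least $T^{1-\varepsilon}$ on an open set, for each $\varepsilon>0$ | Theorem 2 |

First, we show that the policy learns whenever no wall is confounded, however badly non-adjacent actions are confounded. The Bayesian order $\log^2T$ is that of an ordinary two-armed bandit and cannot be improved in general.

Second, we show that one confounded wall always causes nearly linear regret somewhere. This holds even when the informative actions have cells of their own, so that the policy does play them.

Third, we obtain a test that needs only linear programs and rank computations on the payoff and observation tables. Its outcome is the same for all priors in our class.

**Main Takeaways.** Before relying on posterior sampling, an interdictor should compare each plan with the plans that border it. If every comparison can be made from the routes that the two plans generate, the guarantees above hold without deliberate probes. If one cannot, no prior in our class repairs the policy.

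**Organization of the Manuscript.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the dichotomy and gives an example. Sections 5 and 6 develop the tools for its two halves, and Section 7 concludes. The Electronic Companion contains the proofs.

**Notation.** Let $m\ge2$ and $d=m-1$. The simplex $\Delta^{m-1}$ lies in $\mathbb A=\{q:\mathbf 1^\top q=1\}$, whose direction space is $\mathbb A_0$. Interiors and volumes are relative to $\mathbb A$, and $\|\cdot\|$ is the Euclidean norm. We write $q(Z)=\sum_{k\in Z}q_k$, KL for relative entropy, and $\Gamma=\log T$ with $T\ge3$. The positive constants $c,C$ depend only on the instance and the prior, and may change between occurrences.

## 2. Literature Review

**Sequential Interdiction.** Borrero et al. (2016) introduced learning into repeated shortest-path interdiction. We use the stochastic model of Borrero et al. (2026). They prove a logarithmic lower bound, give the three-path counterexample, and obtain logarithmic regret on identifiable instances by forced exploration with an instance-dependent multiplier. They give no positive guarantee for path-only Thompson sampling.

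**Partial Monitoring.** Cells, adjacency, and local observability come from the classification of partial-monitoring games (Bartók et al. 2014). For games without duplicate or degenerate actions, having no confounded wall is exactly local observability. In that classification its failure raises the minimax regret of a globally observable game only from order $T^{1/2}$ to $T^{2/3}$. Komiyama et al. (2015) attain optimal logarithmic regret, under regularity conditions, with a purpose-built policy. We borrow the device of telescoping a payoff gap along a chain of adjacent cells (Bartók et al. 2012, Kirschner et al. 2020).

**Posterior Sampling & Greedy Learning.** Thompson sampling is known to neglect actions that are informative but never optimal (Russo and Van Roy 2018). Lattimore and Szepesvári (2019, Appendix G) show that a suitably chosen prior makes it fail even in a locally observable game, and they modify the policy for such games. Theorem 1 shows that this failure disappears for our priors in the i.i.d. model.

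The closest positive result is that of Tsuchiya et al. (2020). They prove logarithmic regret in a Gaussian variant of partial monitoring, assuming *strong* local observability, which also constrains non-adjacent pairs. They leave exact sampling in the discrete model open and conjecture logarithmic regret. Theorem 1 gives that order on average over compact sets avoiding finitely many hyperplanes. It also gives it almost everywhere up to a factor $(\log\log T)^2$, using a condition on adjacent pairs only.

Exact criteria are known for greedy policies (Slivkins et al. 2025, Karajgikar et al. 2026). The latter work requires each action's own feedback to determine its payoff difference with every neighbor. Our criterion allows the two neighbors to pool their feedback.

## 3. Model Formulation

**Model Primitives.** There are $m$ cost scenarios and a finite set $\mathcal B$ of interdiction actions. If $B$ is played in scenario $k$, the evader takes a known path $S(B,k)$ and pays $r_{B,k}$. The matrix $M_B$ has one row for each path that can occur under $B$, with entries $(M_B)_{S,k}=\mathbb 1\{S(B,k)=S\}$.

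Scenarios are i.i.d. with unknown law $p\in\Delta^{m-1}$. Action $B$ therefore earns $r_B^\top p$ in expectation and reveals a path with law $M_Bp$. Our arguments use only the tables $(r_B,M_B)$, so they apply to every finite stochastic partial-monitoring game.

**Policy.** In period $t$, Thompson sampling draws $q$ exactly from the posterior and plays an action $B^t$ that maximizes $r_B^\top q$. Ties are broken by a fixed priority order.

**ASSUMPTION 1 (Regular Prior).** *The prior density lies between two positive multiples of $\prod_kq_k^{\alpha_k-1}$, where every $\alpha_k\ge1$.*

This covers the uniform prior used in the experiments of Borrero et al. (2026), and every positive continuous density on the closed simplex.

**Regret.** Let $\Delta_B(p)=\max_Dr_D^\top p-r_B^\top p$. The regret is $\mathcal R(T,p)=\mathbb E_p\sum_{t\le T}\Delta_{B^t}(p)$, and the Bayesian regret $\mathcal{BR}(T)$ is its average under the prior. The policy is *consistent under $p$* if $\mathcal R(T,p)=o(T^a)$ for all $a>0$.

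After $t$ periods, $N_B=N_B(t)$ counts the plays of $B$, and $\pi_t(B)$ is the conditional probability that $B^{t+1}=B$.

## 4. The Dichotomy

### 4.1. Confounded Walls

The *cell* of $B$ is $\mathcal C_B=\{q\in\Delta^{m-1}:\Delta_B(q)=0\}$. Call $B$ *active* if its cell has nonempty interior and it has the highest priority among actions with payoff vector $r_B$. Let $\mathcal A$ be the set of active actions. Their cells cover the simplex and have disjoint interiors. Almost surely, no other action is played. From now on, "cell" means the cell of an active action.

If $B,D\in\mathcal A$ are distinct and $W=\mathcal C_B\cap\mathcal C_D$ has dimension $m-2$, we call $W$ a *wall* and write $g_W=r_B-r_D$.

**Definition 1 (Confounded wall).** The wall of $B$ and $D$ is *confounded* if some $v$ satisfies $M_Bv=0$, $M_Dv=0$, and $g_W^\top v\ne0$. Equivalently, $g_W$ is not in the span of the rows of $M_B$ and $M_D$.

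**THEOREM 1 (Learning without Confounded Walls).** *Under Assumption 1, suppose that no wall is confounded. Then:*

1. *$\mathcal{BR}(T)=O(\log^2T)$.*
2. *There are finitely many hyperplanes of $\mathbb A$ such that $\int_{\mathcal K}\mathcal R(T,p)\,dp=O(\log T)$ for every compact $\mathcal K\subseteq\Delta^{m-1}$ that avoids them.*
3. *For almost every $p$, $\mathcal R(T,p)=O(\log T\,(\log\log T)^2)$, with a constant depending on $p$.*

**THEOREM 2 (Nearly Linear Regret from One Confounded Wall).** *Under Assumption 1, suppose that some wall is confounded. For every $\varepsilon>0$ there is a nonempty open set of laws $p$, each of which satisfies $\mathcal R(T,p)\ge T^{1-\varepsilon}$ for all sufficiently large $T$. Consequently, $\mathcal{BR}(T)=T^{1-o(1)}$.*

The two-armed Bernoulli bandit is a game with four scenarios and no confounded wall. Its Bayes risk has order $\log^2T$ (Lai 1987), so part 1 of Theorem 1 is sharp.

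**COROLLARY 1 (A Finite Test).** *Under Assumption 1, the following are equivalent:*

- *no wall is confounded;*
- *$\mathcal{BR}(T)=O(\log^2T)$;*
- *$\mathcal{BR}(T)=O(T^{1-\varepsilon})$ for some $\varepsilon>0$;*
- *the policy is consistent under almost every $p$.*

*For rational data, these conditions can be decided in time polynomial in the size of the tables $(r_B,M_B)_{B\in\mathcal B}$.*

**REMARK 1.** If the observation determines the evader's total cost, then each $r_B$ lies in the row space of $M_B$, and Theorem 1 applies. This covers every network in which the leader also sees the total route cost. It also covers path-only feedback when the scenarios differ only in which arcs are passable.

### 4.2. A Running Example: Three Corridors

Three parallel arcs join the source to the sink. Their costs in the two scenarios are $(5,1)$, $(4,4)$, and $(1,5)$. We extend one corridor by a *fork*: two parallel arcs, placed after it, with costs $(0,\frac12)$ and $(\frac12,0)$. A route through the fork reveals the scenario. The leader may block any two arcs.

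An action that leaves two corridors open earns at most $(4.5,1.5)$ or $(1.5,4.5)$ coordinatewise and is never optimal. The active actions are therefore $B_1,B_2,B_3$, where $B_i$ leaves only corridor $i$ open. In terms of $p_1$, their cells are $[\frac34,1]$, $[\frac14,\frac34]$, and $[0,\frac14]$.

**Fork on Corridor 2.** Actions $B_1$ and $B_3$ reveal nothing, so the instance exhibits dominated information. They are also the most optimistic actions, so the Value-UCB rule of Borrero et al. (2026, Proposition 7) never leaves them. However, both walls involve $B_2$, and neither is confounded. Thompson sampling has Bayesian regret $O(\log^2T)$.

**Fork on Corridor 1.** The active payoffs are unchanged, and the revealing action is optimal on a quarter of the simplex. However, the wall at $p_1=\frac14$ is now confounded. The Bayesian regret is $T^{1-o(1)}$. Informally, the policy plays $B_1$ until it has ruled out $B_1$, which is too little to choose between $B_2$ and $B_3$.

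## 5. Charging Regret to Walls

Let $f$ be the posterior density that the Dirichlet prior of Assumption 1 would produce from the current history. The actual posterior lies between $cf$ and $Cf$. Writing $f(E)=\int_Ef$, we thus have $cf(\mathcal C_B)\le\pi_t(B)\le Cf(\mathcal C_B)$.

Each observed path confines the scenario to a set $Z\subseteq[m]$, so
$$f(q)\propto\prod_Zq(Z)^{n_Z},\qquad n_Z\ge0.\tag{1}$$
In particular, $f$ is log-concave. Fix a mode $\hat q$ and define
$$\phi=\log f(\hat q)-\log f,\qquad\Theta_\lambda=\{\phi\le\lambda\},\qquad\langle h\rangle_\lambda=\max_{q\in\Theta_\lambda}|h^\top q|.$$
For a wall $W$, define its level and its discounted surface mass by
$$\lambda_W=1+\min_W\phi,\qquad\psi_W=\frac1{\lambda_W}\int_Wf.$$
When $m=2$, this integral is evaluation at a point.

A long, thin posterior may cross a cell near a corner and give it almost no mass. To measure this effect we introduce a finite set of exceptional hyperplanes.

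Let $\mathcal H$ consist of the coordinate vectors $e_k$ and the differences $r_B-r_D$ for distinct active actions. Each defines a hyperplane of $\mathbb A$. A *flat* is a nonempty intersection of such hyperplanes, with $\mathbb A$ itself allowed. Let $\mathcal U$ be the finite family of subspaces of $\mathbb A_0$ defined by equations of the form $u(Z)=0$.

For each flat $\Phi$ and each $U\in\mathcal U$ with $\Phi+U\ne\mathbb A$, fix a unit vector $h$ such that $h^\top q=0$ on $\Phi+U$. Let $\mathcal X$ be the set of these vectors, and put
$$\eta(p)=\min_{h\in\mathcal X}|h^\top p|,\qquad\eta_\lambda=\min_{h\in\mathcal X}\langle h\rangle_\lambda.$$
We call $p$ *generic* if $\eta(p)>0$. Taking $U=\{0\}$ shows that a generic point lies on no hyperplane of $\mathcal H$.

**PROPOSITION 1 (Crossing Inequality).** *Let $B(q)$ be the action selected at $q$. For every density of the form (1) and $\theta\in\{0,1\}$,*
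$$\iint\eta(p)^\theta\,\Delta_{B(q)}(p)\,f(p)f(q)\,dp\,dq\le C\sum_W\eta_{\lambda_W}^{\theta}\,\langle g_W\rangle_1^2\,\psi_W.$$

**PROPOSITION 2 (Thickness Inequality).** *For every density of the form (1), every wall $W$, and each of its two actions $D$,*
$$\psi_W\le C\,f(\mathcal C_D)/\eta_{\lambda_W}.$$

The first inequality assigns the regret of a period to the walls. The second lets us charge each wall to whichever of its actions has been played less. If the wall is not confounded, the plays of that action shrink the relevant payoff uncertainty. Neither inequality loses a factor that grows with the amount of data, and both theorems rely on this.

## 6. Locating the Failure

A confounded wall need not cause trouble in its own vicinity. A distant action may supply the missing information, and it may be played often because it is involved in another confounding. We look for a place where no such rescue is possible.

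For $J\subseteq\mathcal A$, let $U(J)=\{u\in\mathbb A_0:M_Bu=0\text{ for all }B\in J\}$. A *fiber* is a set $F=x+U(J)$ with $x\in\Delta^{m-1}$ generic. It contains the laws that the actions in $J$ cannot distinguish from $x$. Let $\mathcal A(F)$ be the set of actions whose cells meet $F$. We use three terms.

- A wall $W$ of $B$ and $D$ is *confounded on $F$* if it meets $F$ and $g_W$ does not vanish on $U(J\cup\{B,D\})$.
- The fiber is *resolvable* if $g_W$ vanishes on $U(J\cup\mathcal A(F))$ for every wall $W$ that meets it.
- A point of $W$ is *regular* if it lies on no hyperplane of $\mathcal H$ other than the affine hull $\operatorname{aff}W$.

**PROPOSITION 3 (Nested Fibers).** *Suppose that some wall is confounded. There are $j\ge0$, distinct active actions $D_1,\dots,D_j$, and generic points $x_1,\dots,x_j$ with the following properties. Put $J_i=\{D_1,\dots,D_i\}$, $F_0=\mathbb A$, and $F_i=x_i+U(J_i)$. For $1\le i\le j$, the fiber $F_{i-1}$ is resolvable and $x_i\in F_{i-1}\cap\mathcal C_{D_i}$.*

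*Moreover, there are a wall $W^*$ of actions $B^+,B^-$, a regular point $z\in W^*\cap F_j$, and $v\in U(J_j\cup\{B^+,B^-\})$ with $(r_{B^+}-r_{B^-})^\top v>0$. The line $z+\mathbb Rv$ contains a generic point, and one of the following holds:*

*(a) $M_Bv=0$ for all $B\in\mathcal A(F_j)$;*

*(b) $F_j$ is resolvable, and every wall confounded on $F_j$ has both of its actions in $J_j$.*

To prove Theorem 2, we show that early observations lead the policy through $D_1,\dots,D_j$ with probability $T^{-o(1)}$ under $z$. Afterwards, with constant conditional probability, it makes only $O(\log T)$ plays that are informative about $v$. These are too few to distinguish $z$ reliably from nearby laws in the direction $v$, and the policy keeps playing on the wrong side of $W^*$.

## 7. Concluding Remarks

For regular priors, the success of Thompson sampling under path-only feedback is decided by adjacent pairs of actions. Confounding between distant actions costs at most a polylogarithmic Bayesian regret, because a log-concave posterior also visits the cells between them. Confounding across a wall makes the Bayesian regret nearly linear.

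Our results are asymptotic for a fixed instance, and we do not control how the constants grow with the network. Theorem 1 gives no pointwise guarantee on an exceptional null set, and we do not know whether its factor $(\log\log T)^2$ can be removed. Dirichlet parameters below one and approximate samplers are not covered.

# Electronic Companion: Proofs

## Appendix A: Proofs of the Geometric Inequalities

We first record elementary facts about cells and about log-concave densities.

**LEMMA EC.1 (Cells and Walls).**

*(a) Suppose $x\in\Delta^{m-1}$ lies in no intersection of two cells of dimension below $m-2$. For almost every $q$, the segment $[x,q]$ runs through a sequence of distinct cells, passing from each to the next through their wall.*

*(b) The cells containing a point $y$ are connected through walls containing $y$.*

*(c) Every wall has regular points. Each is interior to the simplex and has a neighborhood that meets only the two cells of the wall.*

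*Proof.* For (a), exclude the hyperplanes of $\mathcal H$ and the cones from $x$ over the low-dimensional intersections. These form a null set. On any remaining segment, the active payoffs are distinct affine functions. At a breakpoint of their maximum, the two consecutive cells intersect, and this intersection must be a wall.

For (b), take a ball about $y$ that meets only cells and walls containing $y$. Apply (a) to interior points of two cells inside this ball.

For (c), the other hyperplanes cover a relatively null subset of $W$. The hyperplane $\operatorname{aff}W$ has interior points of the simplex on both sides, so it is not a coordinate hyperplane. It splits a small ball about a regular point into two halves, each contained in a single cell. Any cell meeting the ball has interior points there, so it is one of these two. ∎

**LEMMA EC.2 (Level Sets).** *For a density of the form (1), $x\in\Delta^{m-1}$, and $\lambda\ge1$:*

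*(a) $|h^\top x|\le(1+2\phi(x)/\lambda)\langle h\rangle_\lambda$ for every $h$.*

*(b) $f(\hat q)\int(1+\phi)^3e^{-\phi/4}\le C$. Hence $f(\{\phi\ge\lambda\})\le Ce^{-\lambda/2}$.*

*(c) $f\big((1-s)x+s\Theta_1\big)\ge c\,s^de^{-\phi(x)}$ for $0<s\le1$.*

*(d) After at most $T$ periods, $\eta_1\ge c/T$, and $\psi_W\le C/T$ whenever $\lambda_W>m\Gamma$.*

*Proof.* Convexity gives $\Theta_\mu\subseteq\hat q+(\mu/\lambda)(\Theta_\lambda-\hat q)$ for $\mu\ge\lambda$. This proves (a) and shows that $\operatorname{vol}\Theta_\mu\le\mu^d\operatorname{vol}\Theta_1$ for $\mu\ge1$. Summing over the shells $\{i\le\phi<i+1\}$ yields $c\le f(\hat q)\operatorname{vol}\Theta_1\le e$, and then (b). The set in (c) has volume $s^d\operatorname{vol}\Theta_1$, and $\phi\le\phi(x)+1$ on it.

For (d), let $n=\sum_Zn_Z\le CT$ and $s=1/(n+1)$. By (1), $\Theta_1$ contains $(1-s)\hat q+s\Delta^{m-1}$. Each $h\in\mathcal X$ is nonconstant on the simplex, so $\eta_1\ge cs$. Also $f(\hat q)\le CT^d$, which gives $\psi_W\le CT^de^{-\lambda_W}$. ∎

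**Proof of Proposition 1.** We integrate over the segments that cross each wall.

*Step 1 (Change of Variables).* By Lemma EC.1(a) and telescoping, almost every pair $(p,q)$ satisfies
$$\Delta_{B(q)}(p)\le\sum_{W\text{ crossed by }[q,p]}|g_W^\top p|.$$
Fix $W$ and write $g=g_W$ and $\lambda=\lambda_W$. If the crossing point is $y$, let $x$ be the endpoint farther from $y$. The other endpoint is $x'=y+\tau(y-x)$ with $\tau\in[0,1]$. Since $g^\top y=0$, we have $|g^\top p|\le|g^\top x|$.

For fixed $x$, the map $(y,\tau)\mapsto x'$ has Jacobian $(1+\tau)^{d-1}\operatorname{dist}(x,\operatorname{aff}W)\le C|g^\top x|$. Setting $f=0$ outside the simplex, the contribution of $W$ is at most
$$C\int dx\int_Wdy\int_0^1d\tau\;(g^\top x)^2\max\{\eta(x),\eta(x')\}^\theta f(x)f(x').\tag{EC.1}$$

*Step 2 (Decay beyond the Wall).* We may assume $f(x)f(x')>0$. Let $E=\phi(x)+\phi(x')-\phi(y)$. Convexity and $\phi(x')\ge0$ give, respectively,
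$$E\ge\tau\phi(y)+(1-\tau)\phi(x),\qquad E\ge\phi(x)-\phi(y).$$
Use the first bound if $\tau\le\frac12$. Otherwise average the two with weights $\frac34$ and $\frac14$. In both cases $E\ge\tau\phi(y)/8+\phi(x)/4$. Therefore
$$\int_0^1f(x)f(x')\,d\tau\le C\,\frac{f(y)}{1+\phi(y)}\,f(\hat q)e^{-\phi(x)/4}.$$

*Step 3 (The Weights).* Lemma EC.2(a) gives $(g^\top x)^2\le C(1+\phi(x))^2\langle g\rangle_1^2$. Let $h\in\mathcal X$ attain $\eta_\lambda$. Both $\eta(x)$ and $\eta(x')$ are at most $|h^\top x|+2|h^\top y|$. Since $1+\phi(y)\ge\lambda$, the same lemma yields
$$\max\{\eta(x),\eta(x')\}^\theta\le C\,\eta_\lambda^\theta\,(1+\phi(x))\,\frac{1+\phi(y)}\lambda.$$
Substitute these bounds into (EC.1). The integral over $y$ gives $\psi_W$, and Lemma EC.2(b) bounds the integral over $x$. ∎

**Proof of Proposition 2.** Let $y$ minimize $\phi$ on $W$. Write $\lambda=\lambda_W$ and $\eta=\eta_\lambda\in(0,1]$. We move $y$ into $\mathcal C_D$ at a controlled cost in $\phi$, and then take a cone over $W$.

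*Step 1 (Transversality).* Let $w_Z=\max_{q\in\Theta_\lambda}|q(Z)-\hat q(Z)|$. For a small constant $\delta>0$, define
$$U=\{u\in\mathbb A_0:u(Z)=0\text{ whenever }w_Z\le\delta\eta\},\qquad I=\{a\in\mathcal H:|a^\top y|\le\delta\eta\}.$$
Only finitely many linear systems can arise in this way. A subfamily of $\mathcal H$ with no common zero in $\mathbb A$ has residual bounded away from zero on the simplex. So for small $\delta$ the forms in $I$ define a flat $\Phi$, and $\operatorname{dist}(y,\Phi)\le C\delta\eta$. Similarly, $\operatorname{dist}(q-y,U)\le C\delta\eta$ for all $q\in\Theta_\lambda$. Here $C$ does not depend on $\delta$.

Thus $\Theta_\lambda$ lies within $C\delta\eta$ of $\Phi+U$. If $\Phi+U\ne\mathbb A$, the associated $h\in\mathcal X$ gives $\eta\le\langle h\rangle_\lambda\le C\delta\eta$. Fix $\delta$ small enough to exclude this. Then $\Phi+U=\mathbb A$, so the map $u\mapsto(a^\top u)_{a\in I}$ has the same range on $U$ as on $\mathbb A_0$.

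*Step 2 (A Step into the Cell).* Fix an interior point $y_D$ of $\mathcal C_D$. By Step 1 there is $u\in U$ with $\|u\|\le C$ and $a^\top u=a^\top(y_D-y)$ for all $a\in I$. Put $y'=y+su$ with $s=c\delta\eta\le\frac12$. Choose $c$ so small that $|s\,a^\top u|\le\delta\eta/2$ for all $a\in\mathcal H$ and $|s\,u(Z)|\le\delta\eta$ for all $Z$.

The cell $\mathcal C_D$ is defined by the inequalities $a^\top q\ge0$ with $a=e_k$ or $a=r_D-r_B$. If such an $a$ belongs to $I$, then $a^\top y'=(1-s)a^\top y+s\,a^\top y_D$. Otherwise $a^\top y'\ge a^\top y/2$. Since $g_W\in I$, we obtain
$$y'\in\mathcal C_D,\qquad y'\ge y/2,\qquad|g_W^\top y'|\ge c\eta,\qquad|y'(Z)-y(Z)|\le w_Z\text{ for all }Z.\tag{EC.2}$$

*Step 3 (Cost of the Step).* We claim that $\phi(y')\le C\lambda$. With $\omega(x)=x-1-\log x$, equation (1) gives
$$\phi(q)=\sum_{Z:n_Z>0}n_Z\,\omega\!\left(\frac{q(Z)}{\hat q(Z)}\right)+\sum_k\nu_kq_k,\qquad\nu_k=\sum_{Z:n_Z>0}n_Z\left(1-\frac{\mathbb 1\{k\in Z\}}{\hat q(Z)}\right).$$
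The number $\nu_k$ is the derivative of $\phi$ at $\hat q$ toward $e_k$, so $\nu_k\ge0$. Also $\sum_k\nu_k\hat q_k=0$. Every term above is therefore nonnegative, and is at most $\lambda$ on $\Theta_\lambda$.

If $\nu_k>0$, then $\hat q_k=0$, so $\nu_ky'_k\le\nu_ky_k+\nu_kw_{\{k\}}\le2\lambda$.

For the other terms, let $\bar\omega(b)=b^2/(1+b)$. This function is increasing for $b\ge0$, and $\bar\omega(2b)\le4\bar\omega(b)$. Moreover,
$$\omega(x)\ge c\,\bar\omega(|x-1|)\text{ for }x>0,\qquad\omega(x)\le C\,\bar\omega(|x-1|)\text{ for }x\ge\tfrac14.$$
The first inequality, applied at a point attaining $w_Z$, gives $n_Z\bar\omega(w_Z/\hat q(Z))\le C\lambda$.

Put $x=y(Z)/\hat q(Z)$ and $x'=y'(Z)/\hat q(Z)$. By (EC.2), $|x'-1|\le2w_Z/\hat q(Z)$. Hence $n_Z\omega(x')\le C\lambda$ if $x'\ge\frac14$. If $x'<\frac14$, then $x\le2x'<\frac12$, which forces $n_Z\le\lambda/\omega(\frac12)$. In that case $\omega(x')\le\omega(x/2)\le\omega(x)+\log2$, and again $n_Z\omega(x')\le C\lambda$. This proves the claim.

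*Step 4 (The Cone).* The point $y''=y+(y'-y)/\lambda$ lies in $\mathcal C_D$, at distance at least $c\eta/\lambda$ from $\operatorname{aff}W$. Convexity gives $\phi(y'')\le\phi(y)+C$. Since $y$ minimizes $\phi$ on $W$, we have $\phi\le\phi(x)+C$ on $[x,y'']$ for every $x\in W$. Integrating over the cone with base $W$ and apex $y''$ gives
$$f(\mathcal C_D)\ge c\,\frac\eta\lambda\int_Wf=c\,\eta\,\psi_W.\qquad∎$$

## Appendix B: Proof of the Upper Bounds

**Proof of Theorem 1.** Draw $p$ from the prior. Let $\mathbb E_t$ denote expectation given the first $t<T$ periods. Conditionally on these periods, $p$ and $B^{t+1}$ are independent. Fix $\theta\in\{0,1\}$.

*Step 1 (Concentration).* Let $\hat P_B$ be the empirical path law of $B$, and define
$$\Psi(q)=\sum_k(\alpha_k-1)\log\frac1{q_k}+\sum_BN_B\operatorname{KL}(\hat P_B\|M_Bq).\tag{EC.3}$$
All terms are nonnegative, and $\phi=\Psi-\min\Psi$.

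For $n$ i.i.d. draws from a law $P$ on at most $m$ points, $\mathbb P(n\operatorname{KL}(\hat P\|P)>b)\le(n+1)^me^{-b}$ (Cover and Thomas 2006, Theorem 11.2.1). Take $b=(m+2)\log(T+1)$ and a union bound over $B$ and $n\le T$. The prior density is bounded, so $\min_kp_k\ge1/T$ with probability at least $1-C/T$. Evaluating $\Psi$ at $p$ shows that the event $\mathcal E_t=\{\min\Psi\le C\Gamma\}$ has probability at least $1-C/T$. This event is determined by the history.

*Step 2 (Width across a Wall).* Assume $\mathcal E_t$, and let $W$ satisfy $\lambda_W\le m\Gamma$. Take $y\in W\cap\Theta_{\lambda_W}$ and $q\in\Theta_1$. Both $\Psi(y)$ and $\Psi(q)$ are at most $C\Gamma$. Pinsker's inequality then gives $(N_B+1)\|M_B(q-y)\|^2\le C\Gamma$ for every $B$.

Let $D=D(W)$ be the less played action of $W$. The wall is not confounded, so $g_W$ is a fixed combination of the rows of its two observation matrices. Since $g_W^\top y=0$,
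$$(N_D+1)\langle g_W\rangle_1^2\le C_1\Gamma.\tag{EC.4}$$
Propositions 1 and 2, together with Lemma EC.2(d), give
$$\mathbb E_t\big[\eta(p)^\theta\Delta_{B^{t+1}}(p)\big]\le\frac CT+C\sum_{W:\lambda_W\le m\Gamma}\eta_{\lambda_W}^{\theta-1}\langle g_W\rangle_1^2\,\pi_t(D(W)).\tag{EC.5}$$

*Step 3 (Charging the True Law).* For integers $n\ge0$, define
$$X_{W,n}(p)=\big(\eta(p)+1/T\big)^{\theta-1}(g_W^\top p)^2\,\mathbb 1\{(n+1)(g_W^\top p)^2\le C_1\Gamma\}.$$
Let $x\in\Theta_1$ attain $\langle g_W\rangle_1$. The set $\frac34x+\frac14\Theta_1$ lies in $\Theta_1$ and has posterior mass at least $c$, by Lemma EC.2(c). Each of its points $p$ satisfies
$$\tfrac12\langle g_W\rangle_1\le|g_W^\top p|\le\langle g_W\rangle_1,\qquad\eta(p)+1/T\le C\eta_{\lambda_W},$$
where the last inequality uses Lemma EC.2(d). By (EC.4), the term of $W$ in (EC.5) is therefore at most
$$C\,\pi_t(D)\,\mathbb E_t\big[X_{W,N_D}(p)\big]=C\,\mathbb E_t\big[\mathbb 1\{B^{t+1}=D\}\,X_{W,N_D}(p)\big].$$

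*Step 4 (Summation).* Sum over $t$, over the walls, and over both actions of each wall. Each play of $D$ increases $N_D$ by one, and
$$\sum_{n\ge0}X_{W,n}(p)\le C_1\Gamma\,\big(\eta(p)+1/T\big)^{\theta-1}.$$
The events $\mathcal E_t^c$ contribute at most $C$ in total. Hence
$$\mathbb E\big[\eta(p)^\theta\mathcal R(T,p)\big]\le C+C\Gamma\,\mathbb E\big[(\eta(p)+1/T)^{\theta-1}\big].$$
Since $\mathbb P(\eta(p)\le s)\le Cs$, the choice $\theta=0$ proves part 1. The choice $\theta=1$ gives $\mathbb E[\eta(p)\mathcal R(T,p)]\le C\log T$. This proves part 2, because $\eta$ and the prior density are bounded below on compact sets of generic laws.

For part 3, let $T_i=\lceil\exp(2^i)\rceil$. The series $\sum_{i\ge1}\eta(p)\mathcal R(T_i,p)/(i^22^i)$ has finite expectation. Thus $\mathcal R(T_i,p)=O(i^22^i)$ for almost every $p$. Monotonicity of regret in $T$ completes the proof. ∎

## Appendix C: Proof of the Lower Bound

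**LEMMA EC.3 (Fibers).** *Let $F=x+U(J)$ be a fiber.*

*(a) Every cell that meets $F$ has an interior point in $F$. Every wall that meets $F$ has a regular point in $F$.*

*(b) If $F$ is resolvable and $y\in F\cap\Delta^{m-1}$, then all laws in $y+U(J\cup\mathcal A(F))$ lie in the same cells as $y$.*

*Proof.* Let $y\in F$ belong to the cell or wall. Let $\Phi$ be the intersection of the hyperplanes of $\mathcal H$ through $y$. The set $\Phi+U(J)$ contains the generic point $x$, so it equals $\mathbb A$.

Let $y'$ be a generic point of the cell, or a regular point of the wall. There is $u\in U(J)$ such that $y'-y-u$ is parallel to $\Phi$. For small $s>0$, every form of $\mathcal H$ has the same sign at $y+su$ as at $y+s(y'-y)$. These signs determine membership in cells and walls, which proves (a).

The set $F\cap\Delta^{m-1}$ is connected and covered by finitely many closed cells. By Lemma EC.1(b), the actions of $\mathcal A(F)$ are connected through walls that meet $F$. If $F$ is resolvable, all their payoff differences therefore vanish on $U(J\cup\mathcal A(F))$. This proves (b). ∎

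**Proof of Proposition 3.** We begin with an observation. Suppose $W$ is confounded on a fiber $F$, with witness $v$, and take a regular point $y\in W\cap F$. Generic points are dense in $F$, and $F$ extends to both sides of $W$. So each cell of $W$ contains generic points $x\in F$ arbitrarily close to $y$. For such $x$, the line $x+\mathbb Rv$ meets $W$ in a regular point.

Start from $J_0=\emptyset$ and $F_0=\mathbb A$. Some wall is confounded on $F_0$. Given a fiber $F_i$ on which some wall is confounded, proceed as follows.

- If $F_i$ is not resolvable, some wall is confounded on it with a witness in $U(J_i\cup\mathcal A(F_i))$. Stop with this wall and witness, in case (a).
- If $F_i$ is resolvable and every wall confounded on it has both actions in $J_i$, stop with any such wall, in case (b).
- Otherwise, some wall confounded on $F_i$, with witness $v$, has an action $D_{i+1}\notin J_i$. Choose $x_{i+1}\in F_i\cap\mathcal C_{D_{i+1}}$ by the observation. The fiber $F_{i+1}$ contains $x_{i+1}+\mathbb Rv$, so the same wall is confounded on it.

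The procedure stops because $J_i$ grows. Apply the observation to the final wall to obtain $z$, and label its actions so that $(r_{B^+}-r_{B^-})^\top v>0$. ∎

**Proof of Theorem 2.** Take the objects of Proposition 3. Write $J=J_j$, $F=F_j$, $\mathcal A_i=\mathcal A(F_i)$, and $x_{j+1}=z$. Let $j'=j$ in case (a) and $j'=j+1$ in case (b).

Call an action *sensitive* if $M_Bv\ne0$. No action in $J\cup\{B^+,B^-\}$ is sensitive. The fibers are nested and contain $z$, so $M_{D_i}y=M_{D_i}z$ for all $y\in F_i$. Throughout, $T$ is sufficiently large.

*Step 1 (Uniform Geometry).* The following facts hold.

- **(G1)** For $B\in\mathcal A_i$, the fiber $F_i$ contains a point whose $c$-neighborhood lies in $\mathcal C_B$.
- **(G2)** If $1\le i\le j'$ and $q$ lies in a cell not containing $x_i$, then $\|M_B(q-x_i)\|\ge c$ for some $B\in J_{i-1}\cup\mathcal A_{i-1}$.
- **(G3)** If $q$ lies in a cell or wall that misses $F$, then $\|M_B(q-z)\|\ge c$ for some $B\in J$.
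- **(G4)** The points $x_1,\dots,x_j$ are at distance at least $c$ from every hyperplane of $\mathcal H$. The same holds for $z$, except for $\operatorname{aff}W^*$.
- **(G5)** For $h\in\mathcal X$ and $0\le\zeta\le1$, $\max\{|h^\top z|,|h^\top(z+\zeta v)|\}\ge c\zeta$.

Fact (G1) is Lemma EC.3(a). Fact (G2) follows from Lemma EC.3(b) and compactness, and (G3) from compactness alone. Fact (G4) restates genericity and regularity. Fact (G5) holds because no $h\in\mathcal X$ vanishes on the whole line $z+\mathbb Rv$.

Translate all $x_i$ and $F_i$ by a common small vector parallel to $W^*$. Keep the sets $\mathcal A_i$ and the list of walls meeting $F$ as they were. The five facts persist with smaller $c$. All constants below are therefore uniform over $z$ in a relatively open subset $O$ of $W^*$.

*Step 2 (Typical Samples).* Let $\ell=\lceil(\log\Gamma)^2\rceil$. We will divide the observations into a bounded number of *samples*. Each consists of paths from one action $B$ and has a nominal law $M_Bx$. Call a sample *typical* if every prefix, of length $n$ and empirical law $\hat P$, satisfies $n\|\hat P-M_Bx\|^2\le\ell$.

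For centered Bernoulli sums $\Sigma_n$, Hoeffding's (1963) maximal inequality states that $\mathbb P(\max_{n\le N}|\Sigma_n|\ge b)\le2e^{-2b^2/N}$. Apply it to each coordinate on dyadic ranges. A sample of length at most $T$, drawn from its nominal law, is then typical with probability at least $1-C\Gamma e^{-c\ell}=1-o(1)$.

For a typical sample of size $n$, Pinsker's inequality and the bound $\operatorname{KL}\le\chi^2$ give
$$c\,n\|M_B(q-x)\|^2-C\ell\;\le\;n\operatorname{KL}(\hat P\|M_Bq)\;\le\;C\,n\|M_B(q-x)\|^2+C\ell.\tag{EC.6}$$
The lower bound holds for all $q$. The upper bound holds on any fixed compact subset of the interior of the simplex.

In this proof, define $\Psi$ as in (EC.3), but with one KL term for each sample. We still have $\Psi\ge0$ and $\phi=\Psi-\min\Psi$.

*Step 3 (Steering the Posterior).* Let $\bar n=\lceil\Gamma^2\rceil$. Consider the following schedule, for $i=1,\dots,j'$.

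- In *probe block $i$*, each action of $\mathcal A_{i-1}$ is played $\ell^{i+1}$ times, with nominal law $M_Bx_i$.
- If $i\le j$, *commitment block $i$* follows. In it, $D_i$ is played $\bar n$ times, with nominal law $M_{D_i}z$.

Each action in each block gives one sample. Let $\mathbb Q$ be the law of the history when the schedule is followed and paths are drawn from their nominal laws. With $\mathbb Q$-probability $1-o(1)$, all samples are typical. We bound the probability of each such history under Thompson sampling with true law $z$.

During probe block $i$, let $B$ be the scheduled action and take $y\in F_{i-1}$ from (G1). By (EC.6), each earlier commitment block contributes at most $C\ell$ to $\Psi(y)$. The probe blocks contribute at most $C\ell^{i+1}$. Lemma EC.2(c) therefore gives $\pi_t(B)\ge e^{-C\ell^{i+1}}$. The observed path has probability at least $c$ under $z$.

During commitment block $i$, (EC.6) gives $\Psi(x_i)\le C\ell^i$. Every action in $J_{i-1}\cup\mathcal A_{i-1}$ has a sample of size at least $\ell^{i+1}$ with nominal law $M_Bx_i$. By (G2), $\Psi\ge c\ell^{i+1}$ outside $\mathcal C_{D_i}$, and hence $\phi\ge c\ell^{i+1}$ there. Lemma EC.2(b) gives $\pi_t(D_i)\ge1-1/\bar n$. The path probabilities in this block agree under $z$ and $\mathbb Q$.

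There are at most $C\ell^{j+2}$ probe periods and $j\bar n$ commitment periods. Multiplying the bounds and summing over typical histories gives
$$\mathbb P_z(\text{the schedule is followed with typical samples})\ge\exp(-C\ell^{2j+4})=T^{-o(1)}.\tag{EC.7}$$

*Step 4 (Good Times).* After the schedule, the new paths of each action $B$ form one further sample, with nominal law $M_Bz$. Let $L=\beta\Gamma$, where the constant $\beta\ge m$ is chosen in Step 6. Until then, no constant depends on $\beta$.

Call a time $t\le T$ *good* if the schedule has been completed, all samples so far are typical, and at most $L$ sensitive plays have occurred. At a good time, (EC.6) gives, for some constant $\zeta_0\in(0,1]$,
$$\phi(z+\zeta v)\le\Psi(z+\zeta v)\le C(\ell^{j+1}+L\zeta^2),\qquad|\zeta|\le\zeta_0.\tag{EC.8}$$
Indeed, the first $j$ probe blocks have total size at most $C\ell^{j+1}$, and all other samples have nominal law $M_Bz$. In particular, $\min\Psi\le C\ell^{j+1}$. The lower bound in (EC.6) then gives
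$$N_B\|M_B(q-z)\|^2\le C\big(\phi(q)+\ell^{j+1}\big)\quad\text{for all }B\text{ and }q.\tag{EC.9}$$

Since $N_B\ge\Gamma^2$ for $B\in J$, (G3) shows that $\phi\ge c\Gamma^2$ on every cell or wall that misses $F$. In case (b), (G2) and the last probe block also give
$$\phi\ge c\,\ell^{j+2}\quad\text{on every cell other than }\mathcal C_{B^+}\text{ and }\mathcal C_{B^-}.\tag{EC.10}$$

*Step 5 (The Probability of a Sensitive Play).* Let $\sigma_t$ be the conditional probability that $B^{t+1}$ is sensitive. We claim that at good times
$$\sigma_t\le\frac CT+C\sum_{D\in\mathcal A}\pi_t(D)\sqrt{\frac L{N_D+1}}\;\mathbb 1\{N_D+1\le C\Gamma\}.\tag{EC.11}$$
In case (a), every sensitive cell misses $F$, and Lemma EC.2(b) gives $\sigma_t\le C/T$.

Consider case (b). For almost every $q$ in a sensitive cell, the segment $[z,q]$ starts in $\mathcal C_{B^+}$ or $\mathcal C_{B^-}$. It therefore crosses a wall $W$ that has a sensitive action. The segment meets $\operatorname{aff}W^*$ only at $z$, so $\operatorname{aff}W\ne\operatorname{aff}W^*$. By (G4), $|g_W^\top z|\ge c$.

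We can thus write $q=z+s(y-z)$ with $y\in W$ and $1\le s\le C$, and this parametrization has bounded Jacobian. By (EC.10), $\lambda_W\ge c\ell^{j+2}$, whereas $\phi(z)\le C\ell^{j+1}$. Convexity gives
$$\phi(q)\ge\phi(y)+(s-1)\big(\phi(y)-\phi(z)\big)\ge\phi(y)+(s-1)\lambda_W/2.$$
Integrating over $s$ and $y$ yields $\sigma_t\le C\sum_W\psi_W$, summed over these walls. Those with $\lambda_W>m\Gamma$ contribute at most $C/T$.

Let $W$ be one of the remaining walls. It meets $F$, since otherwise $\lambda_W\ge c\Gamma^2$. It has a sensitive action, which is not in $J$. By (b), it is not confounded on $F$. Hence $g_W$ is a fixed combination of rows of the matrices of $J$ and of the two actions of $W$.

Let $y$ minimize $\phi$ on $W$. Since $|g_W^\top(y-z)|\ge c$, one of these actions, say $D$, has $\|M_D(y-z)\|\ge c$. By (EC.9),
$$N_D+1\le C\lambda_W\le C\Gamma.$$
So $D\notin J$, and $D$ is an action of $W$.

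Finally, take $\zeta=c'\sqrt{\lambda_W/L}$ with a small constant $c'\le\zeta_0$. By (EC.8), both $z$ and $z+\zeta v$ belong to $\Theta_{\lambda_W}$. By (G5), $\eta_{\lambda_W}\ge c\sqrt{\lambda_W/L}$. Proposition 2 now gives
$$\psi_W\le C\,\pi_t(D)\sqrt{L/\lambda_W}\le C\,\pi_t(D)\sqrt{L/(N_D+1)}.$$
This proves (EC.11).

*Step 6 (Few Sensitive Plays).* Work under $z$, conditionally on any history in the event (EC.7). Sum (EC.11) over the good times $t<T$. Each play of $D$ increases $N_D$, so the expected number of sensitive plays made immediately after a good time is at most
$$C+C\sqrt L\sum_{1\le n\le C\Gamma}n^{-1/2}\le C\sqrt{L\Gamma}=CL/\sqrt\beta.$$
Fix $\beta$ so that this is at most $L/8$.

The schedule contains fewer than $L/2$ sensitive plays. So if all samples remain typical but $T$ is not good, at least $L/2$ sensitive plays have followed good times. By Markov's inequality this has probability at most $\frac14$. By Step 2, $T$ is good with conditional probability at least $\frac12$.

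If $T$ is good, so is every earlier time after the schedule, which has length $O(\Gamma^2)$. Thus
$$\mathbb P_z(t\text{ is good})\ge T^{-o(1)}\quad\text{uniformly for }T/2\le t\le T.$$

*Step 7 (Regret near the Wall).* The point $z-v/\sqrt L$ lies in $\mathcal C_{B^-}$, at distance at least $c/\sqrt L$ from its boundary. At good times, (EC.8) bounds $\phi$ at this point by $C\ell^{j+1}$. Lemma EC.2(c), with $s=c/\sqrt L$, gives $\pi_t(B^-)\ge T^{-o(1)}$.

Now fix $p=z+\zeta v$ with $\zeta>0$ small. Actions that are not sensitive have the same path law under $p$ and $z$. Each sensitive play contributes a likelihood ratio of at least $e^{-C\zeta}$. Hence
$$\mathbb P_p(t\text{ is good})\ge e^{-C\zeta L}\,\mathbb P_z(t\text{ is good}).$$
Since $\Delta_{B^-}(p)\ge c\zeta$,
$$\mathcal R(T,p)\ge c\zeta\sum_{T/2\le t<T}\mathbb E_p\big[\pi_t(B^-)\,\mathbb 1\{t\text{ is good}\}\big]\ge c\zeta\,T^{1-C\beta\zeta-o(1)}.$$
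The laws $z+\zeta v$ with $z\in O$ and $0<\zeta<c\min\{1,\varepsilon\}$ form a nonempty open set. For $c$ small enough, each has regret at least $T^{1-\varepsilon}$ for all large $T$.

By Fatou's lemma, $\liminf_T\mathcal{BR}(T)/T^{1-\varepsilon}>0$ for every $\varepsilon>0$. Together with $\mathcal{BR}(T)\le CT$, this gives $\mathcal{BR}(T)=T^{1-o(1)}$. ∎

**Proof of Corollary 1.** The equivalences follow from Theorems 1 and 2.

A payoff vector has a full-dimensional cell exactly when it strictly beats every different payoff vector at some positive $q$. By Lemma EC.1(c), two active actions share a wall exactly when they tie, and strictly beat all other active actions, at some positive $q$. Each condition is tested by a linear program that maximizes a common margin in the strict inequalities. Definition 1 then requires one rank comparison for each wall. ∎
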